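# The Markov Property and the Limits of Distributed Learning with Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates for spectral algorithms in functional linear regression rest on a regularity condition that couples the slope function with the unknown covariance. They approach $N^{-1}$ as the exponent in this condition grows. This paper asks whether a Sobolev kernel, chosen without knowing the covariance, can deliver these rates for smooth slopes. For a class of stationary Gaussian covariates containing the Matérn and continuous-time ARMA processes, the Markov property decides the answer. If the covariate is not Markov, then for every Sobolev kernel, every nonzero slope and all but a discrete set of damping parameters, no spectral algorithm has mean squared Sobolev error $o(N^{-1/2})$. We construct an explicit kernel that attains this barrier from distributed, discretely observed data and is minimax optimal at every smoothness level below it. If the covariate is Markov, the same kernel is minimax optimal at every smoothness level.

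## 1 Introduction

Functional linear regression explains a scalar response by a random curve, and kernel methods are a standard way to fit it [2, 20]. On $[0,1]$ the model is
$$Y=\int_0^1\beta_0(t)X(t)\,dt+\epsilon .\tag{1.1}$$
The slope $\beta_0$ is estimated from $N$ independent copies $(X_i,Y_i)$, each curve being recorded only at $t_1<\dots<t_{m+1}$.

Liu and Shi [11] treat this problem by spectral algorithms in a Sobolev space. Fix an integer $\alpha\ge1$. Let $\mathcal H$ be the Sobolev space $W^\alpha$ on $[0,1]$, with any inner product $\langle\cdot,\cdot\rangle$ whose norm $\|\cdot\|$ is equivalent to the usual one. We call its reproducing kernel $K$ a *Sobolev kernel of order $\alpha$*. Split the sample into $M$ blocks $S_j$ of size $n=N/M$, take a filter function $\Psi_\lambda$, and put
$$\xi_i=\sum_{k=1}^m(t_{k+1}-t_k)X_i(t_k)K(\cdot,t_k),\qquad \hat T_j=\frac1n\sum_{i\in S_j}\xi_i\otimes\xi_i,$$
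$$\bar\beta=\frac1M\sum_{j=1}^M\Psi_\lambda(\hat T_j)\,\frac1n\sum_{i\in S_j}Y_i\xi_i .\tag{1.2}$$
Let $L_K$ and $L_C$ be the integral operators of $K$ and of the covariance $C$ of $X$. Then (1.2) is the estimator of [11], transported to $\mathcal H$ by the isometry $L_K^{1/2}$. Its analysis uses the positive operator $T=L_KL_C$ on $\mathcal H$ and the regularity condition
$$\beta_0\in T^\theta\mathcal H .\tag{1.3}$$
When the eigenvalues of $T$ decay like $j^{-1/p}$, the associated rate for $\mathbb E\|\bar\beta-\beta_0\|^2$ is $N^{-2\theta/(1+2\theta+p)}$.

In [11] the standard inner product is replaced by the unanchored one, because the latter has a closed-form kernel. The inner product is thus a design choice, and (1.3) depends on it. This raises a question: *can it be chosen, without knowing $C$, so that smooth slopes are learned at the fast rates?*

We answer it for stationary Gaussian covariates whose spectral density decays like $|\omega|^{-2r}$. For an infinitely differentiable slope, the best mean squared error of (1.2) is as follows, under the precise conditions of Section 3.

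| Kernel of order $\alpha$ | Markov covariate | Non-Markov covariate |
|---|---|---|
| standard or unanchored | $\asymp N^{-1/(2\alpha+2r+2)}$ | $\asymp N^{-1/(2\alpha+2r+2)}$ |
| the kernel $K_q$ of Section 2.2 | $O(N^{-1+\varepsilon})$ for all $\varepsilon>0$ | $\asymp N^{-1/2}$ |
| any kernel | | never $o(N^{-1/2})$ |

The main result is the last entry. It holds for each individual nonzero slope and each filter, including filters of infinite qualification. Its exponent depends on neither $\alpha$ nor $r$.

Section 2 fixes notation and constructs $K_q$. Section 3 states the assumptions and theorems, and Section 4 relates them to earlier work. The proofs occupy Section 5 and two appendices.

## 2 Preliminaries

### 2.1 Basic Notations

We write $D$ for the derivative and $\hat F(\omega)=\int F(t)e^{-i\omega t}dt$. The space $W^s$, with norm $\|\cdot\|_s$, consists of the restrictions of $H^s(\mathbb R)$ to $[0,1]$. The space $\tilde W^s$ consists of the elements of $H^s(\mathbb R)$ supported in $[0,1]$. Functions on $[0,1]$ are extended by zero before a Fourier multiplier is applied.

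The operator $L_K:L^2\to\mathcal H$ is injective and satisfies $\langle L_Kf,g\rangle=\int fg$. Let $(\mu_j,\phi_j)$ be the eigenpairs of $T$ in decreasing order. The *spectral tail* of $f\in\mathcal H$ is
$$\tau_f(\mu)=\sum_{j:\,\mu_j\le\mu}\langle f,\phi_j\rangle^2 .$$
Constants in $\lesssim$ and $\asymp$ may depend on the model, the kernel and the filter. They never depend on $N,m,M,\lambda$ or on the scale parameters $\mu,h,J$.

### 2.2 Sobolev Kernels

The standard inner product is $\sum_{k\le\alpha}\int D^kf\,D^kg$. The unanchored one is
$$\sum_{k<\alpha}\Big(\int D^kf\Big)\Big(\int D^kg\Big)+\int D^\alpha f\,D^\alpha g .$$
We perturb the latter. Fix $0<q\le1/4$ and define operators on $L^2[0,1]$ by
$$Vf(t)=\frac{q}{1-t+q^2t}\,f\Big(\frac{q^2t}{1-t+q^2t}\Big),\qquad \Theta=\sum_{k\in\mathbb Z}(-1)^kq^{k^2}V^k .$$
The operator $V$ is a unitary change of variables, and $V^k$ is obtained by replacing $q$ with $q^k$. Hence $\Theta$ is self-adjoint and $\|\Theta-I\|\le3q<1$. With $\chi=\Theta1/\int\Theta1$, set
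$$\langle f,g\rangle_q=\sum_{k<\alpha}\Big(\int\chi D^kf\Big)\Big(\int\chi D^kg\Big)+\int(\Theta D^\alpha f)\,D^\alpha g .\tag{2.1}$$
Since $\int\chi=1$, this defines an equivalent norm on $W^\alpha$. Its ratio to the unanchored norm tends to $1$ uniformly as $q\to0$.

The kernel $K_q$ of (2.1) is explicit. Let $\mathcal Iu$ be the antiderivative of $u$ with $\int\chi\,\mathcal Iu=0$, and write $\mathcal I^\alpha u(t)=\int\Gamma_tu$. The identity $f=\sum_{k<\alpha}(\int\chi D^kf)\,\mathcal I^k1+\mathcal I^\alpha D^\alpha f$ gives
$$K_q(s,t)=\sum_{k<\alpha}\mathcal I^k1(s)\,\mathcal I^k1(t)+\int\Gamma_s\,\Theta^{-1}\Gamma_t ,$$
where $\Theta^{-1}$ is a Neumann series. Taking $\Theta=I$ recovers the Bernoulli polynomial kernel of [11].

**Lemma 1.** *Let $K=K_q$ and $s\ge0$. Every $\beta\in W^{s+2\alpha}$ equals $L_Kf$ for some $f\in\tilde W^s$ with $\|f\|_{H^s(\mathbb R)}\lesssim\|\beta\|_{s+2\alpha}$.*

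*Proof.* We first show that $\Theta:W^s\to\tilde W^s$ is bounded. By interpolation, we may take $s$ to be an integer. Both $V$ and $V^{-1}$ are bounded on $W^s$, so the series for $\Theta$ converges in operator norm there.

For $i<s$, the chain rule gives $D^i(V^kf)(0)=q^kP(q^{2k})$, with a polynomial $P$ independent of $k$. For every integer $j$,
$$\sum_{k\in\mathbb Z}(-1)^kq^{k^2+(2j+1)k}=0,$$
because $k\mapsto-k-2j-1$ changes the sign of each term. Thus $D^i\Theta f(0)=0$. The reflection $t\mapsto1-t$ conjugates $V$ to $V^{-1}$ and so commutes with $\Theta$. This handles the other endpoint.

Integration by parts in (2.1) now produces no boundary terms. Therefore $\langle\beta,g\rangle_q=\int fg$ for all $g\in W^\alpha$, where
$$f=\sum_{k<\alpha}\Big(\int\chi D^k\beta\Big)(-D)^k\chi+(-D)^\alpha\Theta D^\alpha\beta\in\tilde W^s.\qquad\square$$

### 2.3 Filter Functions

**Definition 1.** A family $\Psi_\lambda:[0,\infty)\to\mathbb R$, $\lambda\in(0,1)$, is a filter of qualification $\nu_\Psi\ge1$ if $\Pi_\lambda(u):=u\Psi_\lambda(u)$ satisfies
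$$(\lambda+u)|\Psi_\lambda(u)|\le B,\qquad |1-\Pi_\lambda(u)|\,u^\nu\le B_\nu\lambda^\nu\qquad(u\ge0,\ 0\le\nu\le\nu_\Psi).$$

We impose the second bound on the whole half-line, whereas [11] imposes it on a bounded interval. All three examples in [11] satisfy it: Tikhonov regularization, its iterates, and gradient flow, for which $\nu_\Psi=\infty$.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (functional covariate).** Let
$$A(z)=\prod_{j=1}^d(z+z_j)^{r_j},\qquad \operatorname{Re}z_j\ge0,\quad r_j\in\mathbb R,\quad r:=\sum_jr_j\ge1,$$
with principal branches and with the nonreal factors in conjugate pairs. For some damping parameter $\kappa>0$, the covariate $X$ is a centered stationary Gaussian process, restricted to $[0,1]$, with
$$C(s,t)=\frac1{2\pi}\int e^{i\omega(s-t)}\rho(\omega)\,d\omega,\qquad \rho(\omega)=|A(\kappa+i\omega)|^{-2}.$$

We call $X$ *Markov* if $A$ is a polynomial. In that case $A(\kappa+D)X$ is white noise and $(X,DX,\dots,D^{r-1}X)$ is a Markov process.

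The choice $A(z)=z^r$ gives the Matérn process with smoothness $r-\frac12$ and inverse range $\kappa$. It is Markov exactly when $r$ is an integer. Integer exponents give, up to a constant factor, all rational spectral densities without real zeros. For instance, $A(z)=z(z+2)/(z+1)$ describes a sum of two independent Ornstein–Uhlenbeck processes, which is not Markov. The covariate assumptions of [11] hold when $r>\alpha+\frac12$.

**Assumption 2 (noise).** The noise is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$.

**Assumption 3 (sampling scheme).** We have $t_1=0$, $t_{m+1}=1$, $t_{k+1}-t_k\le C_d/m$ and $m\ge\sqrt N$.

These assumptions are in force from now on. We write
$$p=\frac1{2\alpha+2r},\qquad \mathcal E_N=\mathbb E\|\bar\beta-\beta_0\|^2,\qquad \mathcal E_N^*=\inf_{\lambda\in(0,1),\ M\mid N}\mathcal E_N .$$
Thus $\mathcal E^*_N$ allows $\lambda$ and $M$ to be tuned with knowledge of the model.

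### 3.2 Lower Bounds

**Theorem 1 (the barrier).** *Suppose that $A$ is not a polynomial. Let $K$ be any Sobolev kernel of order $\alpha$, and let $0\ne\beta_0\in W^\alpha$. There is a set $\mathcal Z$, depending only on $(A,K,\beta_0)$ and having no accumulation point in $(0,\infty)$, such that the following hold for all $\kappa\notin\mathcal Z$.*

1. *For every filter, $\limsup_{N\to\infty}\sqrt N\,\mathcal E_N^*>0$.*
2. *Condition (1.3) fails for every $\theta\ge(1+p)/2$.*
3. *If $\beta_0\in L_KW^{r+1}$, then $\mathcal E_N^*\asymp N^{-1/2}$ for every filter.*

By Lemma 1, part 3 applies to $K_q$ and every nonzero $\beta_0\in W^{2\alpha+r+1}$. The exceptional set cannot be omitted, since an eigenfunction of $T$ satisfies (1.3) for all $\theta$ at its own value of $\kappa$.

The two usual kernels stop well short of this barrier.

**Theorem 2 (the usual kernels).** *Let $K$ be the standard or the unanchored kernel, and let $\beta_0\in C^\infty[0,1]$ satisfy $D^\alpha\beta_0(0)\ne0$. Then $\mathcal E_N^*\asymp N^{-1/(2\alpha+2r+2)}$ for every $A$, $\kappa$ and filter.*

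The following benchmark is of a standard type.

**Theorem 3 (minimax lower bound).** *Let $s>\alpha$ and let the noise be Gaussian. Every estimator $\hat\beta$, even one based on fully observed curves, satisfies*
$$\sup_{\|\beta_0\|_s\le1}\mathbb E\|\hat\beta-\beta_0\|^2\gtrsim N^{-\frac{2(s-\alpha)}{2s+2r+1}} .$$

### 3.3 Upper Bounds

Define the critical smoothness by $s^*=\infty$ if $X$ is Markov, and by $s^*=2\alpha+r+\frac12$ otherwise.

**Theorem 4 (upper bound).** *Let $K=K_q$, $s>\alpha$ and $s\ne s^*$. Put $\bar s=\min\{s,s^*\}$ and $\theta=p(\bar s-\alpha)$, and suppose that $\theta\le\nu_\Psi$. If*
$$\lambda=N^{-\frac1{1+2\theta+p}},\qquad M\le N^{\frac{\min\{2\theta,\,1+p\}}{1+2\theta+p}},\tag{3.1}$$
*then*
$$\sup_{\|\beta_0\|_s\le1}\mathcal E_N\lesssim N^{-\frac{2(\bar s-\alpha)}{2\bar s+2r+1}} .$$

For $s<s^*$ this matches Theorem 3. For $s>s^*$ the rate is $N^{-1/2}$, attained with up to $\sqrt N$ machines, and Theorem 1 shows that no other kernel of order $\alpha$ improves it for typical $\kappa$. The kernel $K_q$ does not depend on $A$, $\kappa$ or $s$.

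## 4 Discussions and Comparisons

### 4.1 Discussions on the Regularity Condition

Condition (1.3) with $\theta=\frac12$ says that $\beta_0=L_Kf$ for some $f\in W^r$. The function $f$ does not depend on $\kappa$. To reach $\theta=(1+p)/2$, the whitened version of $f$ must also vanish at the boundary, in an averaged sense.

For a Markov covariate, whitening is a differential operator. The requirement is then local, and Lemma 1 meets it for all such covariates at once. Otherwise whitening has memory, and the requirement is an integral constraint on $f$ that changes with $\kappa$. Too many of these constraints force $f=0$.

In particular, the passage from Sobolev smoothness to (1.3) for arbitrary $\theta$, suggested in [11, Section 4.1], does not hold on an interval.

### 4.2 Comparisons with Related Results

The closest results are the source-condition rates of [11] and of Gupta, Sivananthan and Sriperumbudur [7]. Yan and Yao [19] recently obtained minimax prediction rates for noisy curves under sparse and dense designs. These works assume a source condition, while we determine how large its exponent can be for concrete processes. Rates of the form in Theorem 3 are known for projection estimators under link conditions [3].

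Two causes of saturation are well known. The first is a filter of finite qualification [10, 12]. The second is the boundary behavior of a particular kernel, found for splines by Rice and Rosenblatt [14] and for kernel interpolation by Schaback [16]. Theorem 2 is a functional regression counterpart of the second. It is also known that kernels with equivalent norms can behave differently [8, 9]. The saturation in Theorem 1 is caused by the covariate and survives every change of filter and inner product. To our knowledge, this theorem, its dependence on the Markov property, and the kernel $K_q$ are new.

Several ingredients are borrowed. The link between the Markov property and locality is classical [13], as are boundary singularities of nonlocal equations [5]. The operator $\Theta$ combines the dilation sums of Seeley [17] with the zeros of Jacobi's theta function. Lemma 3 uses the second-order decomposition in [6], and Lemma 4 adapts Savaré's variational argument [15]. Lemma 5 is a statistical analogue of the converse theorems in [12].

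We do not rely on the upper bounds of [11]. Their Riemann sum estimate of order $m^{-\alpha+1/2}$ fails for $\alpha>3/2$, as the integrand $t$ shows. Their bias estimate also expands $T^\theta$ in the eigenbasis of the empirical operator, with which it need not commute.

### 4.3 Further Discussion

As in [11], the error is measured in the norm of the kernel's own order. Theorem 1 does not cover a kernel of higher order whose error is then measured in $W^\alpha$. We have not treated the endpoint $s=s^*$ in Theorem 4, and we do not claim that the conditions on $m$ and $M$ are sharp.

## 5 Convergence Analysis

### 5.1 Basic Estimates

Define $R:L^2(\mathbb R)\to L^2[0,1]$ by $RG=\big(A(\kappa-D)^{-1}G\big)|_{[0,1]}$. Since $|A(\kappa+i\omega)|\asymp(1+|\omega|)^r$, it maps onto $W^r$. Its adjoint $R^*f=A(\kappa+D)^{-1}f$ is injective, and $RR^*=L_C$. Hence $T=(L_KR)(L_KR)^*$ is injective. The polar decomposition gives an isometry $U$ from $\mathcal H$ onto $(\ker R)^\perp$ with
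$$R^*f=UT^{1/2}f\quad(f\in\mathcal H),\qquad L_KR=T^{1/2}U^* .\tag{5.1}$$

It follows that $T^{1/2}\mathcal H=L_KW^r$. If $L_Kf=T^{1/2}g$, then $G_\kappa:=Ug$ is the solution of $RG=f$ of least norm. Equivalently,
$$G_\kappa=A(\kappa-D)F_\kappa,\tag{5.2}$$
where $F_\kappa$ minimizes $\|A(\kappa-D)F\|_{L^2(\mathbb R)}$ over the extensions $F\in H^r(\mathbb R)$ of $f$. In particular, $\|g\|\lesssim\|f\|_r$.

Put $\zeta_i=L_KX_i$, so that $T=\mathbb E\,\zeta_i\otimes\zeta_i$. Let $\hat\mu_j$ be the decreasing eigenvalues of $\hat T:=\hat T_1$.

**Lemma 2.** *We have $\mu_j\asymp j^{-1/p}$,*
$$\delta^2:=\mathbb E\|\xi_1-\zeta_1\|^2\lesssim N^{-1},\qquad \mathbb E\sum_{j>J}\hat\mu_j\lesssim J^{1-1/p}+N^{-1}.$$

*Proof.* The singular values of $R$ and of $L_K:L^2\to\mathcal H$ are $O(j^{-r})$ and $O(j^{-\alpha})$. This gives $\mu_j\lesssim j^{-1/p}$.

For the converse, fix $0\ne\phi\in C_c^\infty(0,1)$ and let $\mathcal B_J$ be the span of $\phi(J\cdot-k)$, $0\le k<J$. On $\mathcal B_J$,
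$$\|f\|_{H^s(\mathbb R)}\lesssim J^s\|f\|_0,\qquad \|f\|\asymp J^\alpha\|f\|_0 .\tag{5.3}$$
Also $\|f\|_0^2\le\|f\|_{H^r}\|f\|_{H^{-r}}$ and $\|f\|_{H^{-r}}\asymp\|T^{1/2}f\|$. Thus $\|T^{1/2}f\|\gtrsim J^{-\alpha-r}\|f\|$ on a space of dimension $J$, so $\mu_J\gtrsim J^{-1/p}$.

Let $\mathfrak e$ be the Riemann sum measure minus Lebesgue measure. Then $|\int f\,d\mathfrak e|\le C_dm^{-1}\|Df\|_0$ and $\delta^2=\iint C(s,t)K(s,t)\,d\mathfrak e\,d\mathfrak e$. The reproducing spaces of $C$ and $K$ embed in $W^1$. By Aronszajn's inclusion theorem [1], both kernels are dominated by a multiple of $e^{-|s-t|}$ in the positive semidefinite order. By the Schur product theorem, their product is dominated by a multiple of $e^{-2|s-t|}$, which is again a kernel of $W^1$. Hence $\delta^2\lesssim m^{-2}\le N^{-1}$.

Finally, $\sum_{j>J}\hat\mu_j\le\sum_{j>J}\langle\hat T\phi_j,\phi_j\rangle$, whose mean is at most $2\sum_{j>J}\mu_j+2\delta^2$. $\square$

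We next decompose the error. Write $Y_i=\langle\xi_i,\beta_0\rangle+e_i+\epsilon_i$, where $e_i=\langle\zeta_i-\xi_i,\beta_0\rangle$. Set
$$d_j=\Psi_\lambda(\hat T_j)\frac1n\sum_{i\in S_j}e_i\xi_i,\qquad \Lambda=\Psi_\lambda(\hat T)\hat T^{1/2},\qquad v^2=\mathbb E\|\Lambda\|_{HS}^2 .$$
Conditioning on the curves gives
$$\mathcal E_N=\mathbb E\Big\|\frac1M\sum_j\big(\Pi_\lambda(\hat T_j)\beta_0-\beta_0+d_j\big)\Big\|^2+\frac{\sigma^2v^2}N .\tag{5.4}$$
Moreover, $\|d_1\|^2\le\|\Lambda\|^2\,n^{-1}\sum_{i\in S_1}e_i^2$.

### 5.2 Deriving Upper Bounds

**Lemma 3.** *Let $0<\theta\le\nu_\Psi$ and assume (3.1). Suppose either that $\theta<1$ and $\tau_{\beta_0}(\mu)\lesssim\mu^{2\theta}$ for all $\mu>0$, or that $\theta\ge1$ and $\beta_0=T^\theta g$ with $\|g\|\lesssim1$. Then $\mathcal E_N\lesssim\lambda^{2\theta}$.*

*Proof.* By (3.1), $n\ge\max\{\lambda^{-1-p},\lambda^{-2\theta}\}$. Since $\|\Lambda\|^2\lesssim1/\lambda$, we have $\mathbb E\|d_1\|^2\lesssim1/(N\lambda)\le\lambda^{2\theta}$. Lemma 2 with $J=\lceil\lambda^{-p}\rceil$ gives
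$$v^2\lesssim\lambda^{-1}\,\mathbb E\sum_j\min\{1,\hat\mu_j/\lambda\}\lesssim\lambda^{-1-p}=N\lambda^{2\theta}.$$
By (5.4) and convexity, it remains to bound $\mathbb E\|(I-\Pi_\lambda(\hat T))\beta_0\|^2$.

For a random variable, write $O_*(x)$ to mean that all its $L^k$ norms are $O(x)$. For an operator $S$, write $S_\lambda=S+\lambda I$. Let $\tilde T=n^{-1}\sum_{i\in S_1}\zeta_i\otimes\zeta_i$ and $\Delta=T-\tilde T$. We have $\mathbb E\|T_\lambda^{-1/2}\zeta_1\|^2\lesssim\lambda^{-p}$, so (B2) in Appendix B yields
$$\|\Delta\|_{HS}=O_*(n^{-1/2}),\qquad \Omega:=\lambda^{-1/2}\|T_\lambda^{-1/2}\Delta\|_{HS}=O_*(1).$$
It also yields $\|\hat T-\tilde T\|_{HS}=O_*(N^{-1/2})$ and $\hat\delta^2:=n^{-1}\sum_{i\in S_1}\|\xi_i-\zeta_i\|^2=O_*(N^{-1})$. The identity
$$\tilde T_\lambda^{-1}T_\lambda=I+T_\lambda^{-1}\Delta+\tilde T_\lambda^{-1}\Delta T_\lambda^{-1}\Delta$$
shows that $\Xi:=\|\tilde T_\lambda^{-1}T_\lambda\|\le1+\Omega+\Omega^2=O_*(1)$.

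Suppose that $\theta<\frac12$, and set $\gamma=\frac12$. Since $\tilde T\preceq2\hat T+2\hat\delta^2I$, we get
$$T_\lambda\preceq\Xi\,\tilde T_\lambda\preceq2\Xi(1+\hat\delta^2/\lambda)\hat T_\lambda .$$
Suppose instead that $\frac12\le\theta<1$, and set $\gamma=1$. Then $N^{-1/2}\le\lambda$ and
$$\|\hat T_\lambda^{-1}T_\lambda\|\le(1+\|\hat T-\tilde T\|/\lambda)\,\Xi .$$
In both cases $\|\hat T_\lambda^{-\gamma}T_\lambda^\gamma\|=O_*(1)$. Summing the tail bound over dyadic intervals gives $\|T_\lambda^{-\gamma}\beta_0\|\lesssim\lambda^{\theta-\gamma}$. Definition 1 gives $\|(I-\Pi_\lambda(\hat T))\hat T_\lambda^\gamma\|\lesssim\lambda^\gamma$. The product of these three bounds is $O_*(\lambda^\theta)$.

For $\theta\ge1$, (B4) gives
$$\|(I-\Pi_\lambda(\hat T))T^\theta\|\le B_\theta\lambda^\theta+B_0\theta\max\{\|T\|,\|\hat T\|\}^{\theta-1}\|T-\hat T\|_{HS}=O_*(\lambda^\theta).\qquad\square$$

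The next lemma gains half a derivative beyond $\theta=\frac12$, whether or not $X$ is Markov.

**Lemma 4.** *Let $f$ be the restriction of $F\in H^{r+1}(\mathbb R)$, with $F$ supported in $[-1,2]$. Let $L_Kf=T^{1/2}g$ and $Q=\|F\|_{H^r}\|F\|_{H^{r+1}}$. Then $\tau_g(\mu)\lesssim Q\mu^p$ and $\tau_{L_Kf}(\mu)\lesssim Q\mu^{1+p}$ for all $\mu>0$.*

*Proof.* Norm $H^{-r}(\mathbb R)$ by $|w|_*^2=\frac1{2\pi}\int\rho|\hat w|^2$, and write $w[F]$ for the duality pairing. Let $u=A(\kappa+D)G_\kappa$. Then $|u|_*=\|g\|\lesssim\|F\|_{H^r}$.

By the minimality in (5.2), $u$ annihilates every element of $H^r(\mathbb R)$ that vanishes on $[0,1]$. So $u$ is supported in $[0,1]$, and $|u|_*^2=u[F_\kappa]=u[F]$. For smooth $w$ supported in $[0,1]$, we have $(u,w)_*=w[F_\kappa]=w[F]$. By (5.1), we also have $\|g-T^{1/2}w\|=|u-w|_*$.

Fix a probability density $\eta\in C_c^\infty(-1,1)$. For $h\le1/4$ let $\gamma=1-2h$, and define
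$$\hat u_h(\omega)=\hat\eta(h\omega)\,e^{-ih\omega}\,\hat u(\gamma\omega).$$
Thus $u_h$ is obtained by contracting $u$ into $[h,1-h]$ and mollifying. It is smooth and supported in $[0,1]$.

We have $u_h[F]=u[F_h]$, where $F_h(t)=\int\eta(y)F(h+\gamma t+hy)\,dy$. Differentiating in $h$ and using the compact support of $F$ gives $\|F_h-F\|_{H^r}\lesssim h\|F\|_{H^{r+1}}$. Hence
$$|u-u_h|_*^2=|u_h|_*^2-|u|_*^2+O(hQ).$$
Since $|\omega\rho'(\omega)|\lesssim\rho(\omega)$, we have $\rho(\omega/\gamma)\le(1+O(h))\rho(\omega)$. A change of variables in $|u_h|_*^2$ therefore yields
$$|u-u_h|_*^2+\frac1{2\pi}\int\big(1-|\hat\eta(h\omega/\gamma)|^2\big)\rho|\hat u|^2\lesssim hQ .\tag{5.5}$$

Now $\sup_{|\omega|\ge1}|\hat\eta|<1$, so (5.5) implies $\int_{|\omega|\ge y}\rho|\hat u|^2\lesssim Q/y$ for $y\ge1$. As $\hat\eta$ decays rapidly, summation over dyadic frequency bands gives
$$\|u_h\|^2\lesssim Q\sum_{j\ge0}\frac{2^{j(2\alpha+2r-1)}}{(1+2^jh)^{2\alpha+2r}}\lesssim Q\,h^{1-1/p}.$$
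With $h=\mu^p$,
$$\tau_g(\mu)^{1/2}\le|u-u_h|_*+\mu^{1/2}\|u_h\|\lesssim(Q\mu^p)^{1/2}.$$
For $\mu^p>1/4$, use $\tau_g\le\|g\|^2$. Finally, $\tau_{L_Kf}(\mu)\le\mu\,\tau_g(\mu)$. $\square$

*Proof of Theorem 4.* Suppose first that $X$ is Markov, and let $\beta\in W^{s'+1/p}$ with $s'\ge\alpha$. By Lemma 1, $\beta=L_Kf$ with $f\in\tilde W^{s'+2r}$. The operator $A(\kappa+D)A(\kappa-D)$ is differential. Hence $u=A(\kappa+D)A(\kappa-D)f$ lies in $\tilde W^{s'}$, and $L_Cu=f$. Thus $\beta=Tu$ with $\|u\|_{s'}\lesssim\|\beta\|_{s'+1/p}$.

Iteration embeds $W^{\alpha+k/p}$ continuously in $T^k\mathcal H$ for every integer $k\ge0$. Interpolation then embeds $W^s$ in $T^\theta\mathcal H$, and Lemma 3 applies.

Suppose next that $X$ is not Markov. Lemmas 1 and 4 give
$$\tau_\beta(\mu)\lesssim\mu^{1+p}\|\beta\|_{2\alpha+r}\|\beta\|_{2\alpha+r+1}.$$
Extend $\beta_0$ to $H^s(\mathbb R)$, split it into dyadic frequency bands, and restrict the pieces to $[0,1]$. This gives $\beta_0=\sum_{j\ge0}\beta^{(j)}$ with $\|\beta^{(j)}\|_{s'}\lesssim2^{j(s'-s)}$ for each $s'\ge0$. Since $p(s^*-\alpha)=(1+p)/2$ and $\tau_\beta\le\|\beta\|^2$,
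$$\tau_{\beta_0}(\mu)^{1/2}\lesssim\sum_{j\ge0}2^{-j(s-\alpha)}\min\{1,(2^j\mu^p)^{s^*-\alpha}\}\lesssim\mu^{\theta}.$$
Here $\theta\le(1+p)/2<1$, so Lemma 3 applies again. In both cases $\lambda^{2\theta}$ is the stated rate. $\square$

### 5.3 Establishing Lower Rates

Constants in Lemma 5 may depend on $\beta_0$. The lemma shows that no tuning can compensate for a large spectral tail.

**Lemma 5.** *There are constants $c,c'>0$ such that, for all $\lambda$, all $M$ and all $\mu\in[1/N,c]$,*
$$\mathcal E_N\ge c\min\Big\{\tau_{\beta_0}(\mu)-\frac{c'}{N\mu},\ \frac{\mu^{-1-p}}N\Big\}.$$

*Proof.* Put $\bar\Pi=\mathbb E\,\Pi_\lambda(\hat T)$. We have $\mathbb E\|d_1\|\le v\delta\|\beta_0\|\lesssim v/\sqrt N$. So (5.4) and Jensen's inequality give
$$\|(I-\bar\Pi)\beta_0\|^2+v^2/N\lesssim\mathcal E_N .\tag{5.6}$$

Let $(\mu'_j,\phi'_j)$ be a complete decreasing eigensystem of $\mathbb E\,\xi_1\otimes\xi_1$. Define $Z,Z':\mathcal H\to L^2(\mathbb P)$ by $Zf=\langle\zeta_1,f\rangle$ and $Z'f=\langle\xi_1,f\rangle$. Then $\|Z-Z'\|_{HS}=\delta$, and so $|\mu_j^{1/2}-\mu_j'^{\,1/2}|\le\delta$.

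Write $(\langle\xi_i,\phi_j'\rangle)_{i\in S_1}=\mu_j'^{\,1/2}\mathbf g_j$, with independent standard Gaussian vectors $\mathbf g_j\in\mathbb R^n$. Reversing the sign of one $\phi'_j$ preserves the law of $\hat T$. Hence $\bar\Pi$ is diagonal, say $\bar\Pi\phi'_j=\pi_j\phi'_j$. We claim that
$$|\pi_j|\le B\mu'_j/\lambda_*,\qquad\lambda_*:=\max\{\lambda,\mu'_{2n+3}\}.\tag{5.7}$$

The bound $|\Pi_\lambda(u)|\le Bu/\lambda$ gives $|\pi_j|\le B\mu_j'/\lambda$. Suppose that $\mu'_{2n+3}>0$. The squared norm of the projection of $\phi'_j$ onto the span of the $\xi_i$, $i\in S_1$, is
$$\mu'_j\,\mathbf g_j^\top\Big(\sum_k\mu'_k\mathbf g_k\mathbf g_k^\top\Big)^{-1}\mathbf g_j .$$
Keep only $2n+2$ indices $k\le2n+3$ with $k\ne j$. By (B3), the mean is at most $\mu'_j/\mu'_{2n+3}$. Since $|\Pi_\lambda(u)|\le B\mathbf 1_{u>0}$, the claim follows.

*Case 1: $\lambda_*\ge4B\mu$.* Then $|\pi_k|\le\frac12$ whenever $\mu'_k\le2\mu$. By (5.6), $\sum_{\mu'_k\le2\mu}\langle\beta_0,\phi_k'\rangle^2\lesssim\mathcal E_N$. To return to the eigenbasis of $T$, use
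$$(\mu'_k-\mu_i)\langle\phi_i,\phi'_k\rangle=\langle(Z'-Z)\phi_i,Z'\phi'_k\rangle_{L^2(\mathbb P)}+\langle Z\phi_i,(Z'-Z)\phi'_k\rangle_{L^2(\mathbb P)} .$$
The systems $(Z\phi_i)$ and $(Z'\phi'_k)$ are orthogonal, with squared norms $\mu_i$ and $\mu_k'$. Bessel's inequality gives
$$\sum_{\mu_i\le\mu}\ \sum_{\mu'_k>2\mu}\langle\phi_i,\phi'_k\rangle^2\le8\delta^2/\mu .$$
Therefore $\tau_{\beta_0}(\mu)\lesssim\mathcal E_N+1/(N\mu)$.

*Case 2: $\lambda_*<4B\mu$.* Since $\delta^2\lesssim\mu$, we have $\mu_{2n+3}\lesssim\mu$, and so $n\gtrsim\mu^{-p}$. Put $J=\lfloor\varepsilon\mu^{-p}\rfloor$. By Lemma 2, a small fixed $\varepsilon$ ensures that $n\ge48J$ and $\mu'_{3J}\ge32BB_1\mu$. Taking $c$ small ensures that $J\ge1$.

Compress $\hat T$ to the span of $\phi_1',\dots,\phi'_{3J}$ and apply (B3) with $x=\sqrt n/4$. With probability at least $3/4$,
$$\hat\mu_{3J}\ge\mu'_{3J}/4\ge2B_1\lambda .$$
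By Lemma 2 and Markov's inequality, $\hat\mu_{2J}\le J^{-1}\sum_{j>J}\hat\mu_j\lesssim\mu$ with probability at least $3/4$.

On both events, $\Pi_\lambda(\hat\mu_j)\ge\frac12$ and $\hat\mu_j\lesssim\mu$ for $2J<j\le3J$. Since $\|\Lambda\|_{HS}^2=\sum_{\hat\mu_j>0}\Pi_\lambda(\hat\mu_j)^2/\hat\mu_j$, we obtain $v^2\gtrsim J/\mu\asymp\mu^{-1-p}$. Now apply (5.6). $\square$

Spectral tails can be detected by test vectors.

**Lemma 6.** *Let $g\in\mathcal H$, and let $\varphi_h\in\mathcal H$ satisfy $\|\varphi_h\|\lesssim1$ and $\|T^{1/2}\varphi_h\|\lesssim h^{\alpha+r}$ for small $h$.*

*(a) If $\tau_g(\mu)=o(\mu^p)$ as $\mu\to0$, then $h^{-1/2}\langle g,\varphi_h\rangle\to0$.*

*(b) If $\tau_g(\mu)\lesssim\mu^p$ and $h^{-1/2}\langle g,\varphi_h\rangle$ has a nonzero limit, then $\tau_g(\mu)\asymp\mu^p$ for small $\mu$.*

*Proof.* Splitting the spectrum at $\mu$ gives
$$|\langle g,\varphi_h\rangle|\lesssim\tau_g(\mu)^{1/2}+h^{\alpha+r}\Big(\sum_{j\ge0}\frac{\tau_g(2^{j+1}\mu)}{2^j\mu}\Big)^{1/2}.$$
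As $p<1$, the sum is $o(\mu^{p-1})$ in (a) and $O(\mu^{p-1})$ in (b). For (a), take $h=\mu^p$. For (b), take $h=\varepsilon\mu^p$, which gives
$$\varepsilon^{1/2}\mu^{p/2}\lesssim\tau_g(\mu)^{1/2}+\varepsilon^{\alpha+r}\mu^{p/2}.$$
A small fixed $\varepsilon$ absorbs the last term. $\square$

Choose $\psi\in C_c^\infty(0,1)$ with $\int\psi=1$ and $\int x^{r+j}\psi(x)\,dx=0$ for $0\le j<\alpha$. Put $\psi_h=h^{-1}\psi(\cdot/h)$. The next lemma is the only place where the failure of the Markov property is used.

**Lemma 7.** *Suppose that $A$ is not a polynomial and that $0\ne f\in W^r$. Let $G_\kappa$ be given by (5.2). Then*
$$\mathcal Z=\Big\{\kappa>0:\ \lim_{h\to0}\int G_\kappa\psi_h=0\Big\}$$
*has no accumulation point in $(0,\infty)$. If $f\in W^{r+1}$, the limit exists for every $\kappa$.*

*Proof.* Fix an extension $F\in H^r(\mathbb R)$ of $f$ supported in $[-1,2]$, taking it in $H^{r+1}$ when $f\in W^{r+1}$. Write $F_\kappa=F+E_\kappa$. Then $E_\kappa$ belongs to the closed subspace $\mathcal V\subset H^r(\mathbb R)$ of functions vanishing on $[0,1]$.

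The form minimized in (5.2) has symbol $A(\kappa+i\omega)A(\kappa-i\omega)$. It is coercive on $H^r(\mathbb R)$ and real analytic in $\kappa$ in operator norm. Solving its normal equation on $\mathcal V$ shows that $\kappa\mapsto E_\kappa$ is real analytic.

We have $|A(z)|\asymp|z|^r$ uniformly on $\operatorname{Re}z\ge1$. For $\kappa\ge1$, minimality therefore gives
$$\kappa^r\|F_\kappa\|_{L^2}\lesssim\|A(\kappa-D)F\|_{L^2}\lesssim\kappa^r .$$
So $\|E_\kappa\|_{L^2}$ is bounded for $\kappa\ge1$.

*Step 1: an analytic boundary value.* The multiplier $A(\kappa-i\omega)-A(1-i\omega)$ is $O((1+|\omega|)^{r-1})$, locally uniformly in $\operatorname{Re}\kappa>0$. Hence $(A(\kappa-D)-A(1-D))F$ lies in $H^1(\mathbb R)$ and is continuous. Its value at zero is the analytic function
$$P(\kappa)=\frac1{2\pi}\int\big(A(\kappa-i\omega)-A(1-i\omega)\big)\hat F(\omega)\,d\omega .$$

Let $a$ and $\ell$ be as in Lemma 8 of Appendix A. That lemma gives, for $0<x<1$,
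$$A(\kappa-D)E_\kappa(x)=\int_1^\infty a(y-x)e^{-\kappa(y-x)}E_\kappa(y)\,dy ,$$
and the right side is continuous at $x=0$. Consequently, as $h\to0$,
$$\int G_\kappa\psi_h=\int\psi_h\,A(1-D)F+\Phi(\kappa)+o(1),\tag{5.8}$$
where
$$\Phi(\kappa)=P(\kappa)+\int_1^\infty a(y)e^{-\kappa y}E_\kappa(y)\,dy$$
is real analytic on $(0,\infty)$.

The first term on the right of (5.8) does not depend on $\kappa$, so $\Phi$ is constant on $\mathcal Z$. That term converges if $F\in H^{r+1}$, which proves the last assertion. It remains to show that $\Phi$ is not constant on $(0,\infty)$.

*Step 2: $\Phi$ is not constant.* Suppose that it is. The integral in $\Phi$ is $O(e^{-\kappa})$ for $\kappa\ge1$, so $P(\kappa)$ is a constant plus $O(e^{-\kappa})$. By Lemma 8,
$$P^{(\ell)}(\kappa)=\int_0^2(-y)^\ell a(y)e^{-\kappa y}F(y)\,dy .$$
Taking the $\ell$-th forward difference of $P$ with unit step, we obtain
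$$\int_0^2(e^{-y}-1)^\ell a(y)F(y)\,e^{-\kappa y}\,dy=O(e^{-\kappa}).$$
Lemma 9 then forces $af=0$ almost everywhere on $(0,1)$. Since $A$ is not a polynomial, $a$ has only isolated zeros. Thus $f=0$, a contradiction. $\square$

*Proof of Theorem 1.* If $\beta_0\notin L_KW^r$, set $\mathcal Z=\emptyset$. Otherwise $\beta_0=L_Kf$ for a unique $f\ne0$, which does not depend on $\kappa$, and we take $\mathcal Z$ from Lemma 7.

Put $\varphi_h=h^{1/2}U^*\psi_h$, so that $\|\varphi_h\|\lesssim1$. By Lemma 8, for $u\in\mathcal H$ and $0<x<1$,
$$R^*u(x)=\int_0^x(x-t)^{r-1}b(x-t)e^{-\kappa(x-t)}u(t)\,dt ,$$
with $b$ entire. The Taylor remainder of $u$ after degree $\alpha-1$ is $O(t^{\alpha-1/2}\|u\|)$. Expanding the other smooth factor as well gives
$$R^*u(x)=\sum_{j<\alpha}c_j(u)x^{r+j}+O\big(x^{r+\alpha-1/2}\|u\|\big).$$
The moment conditions on $\psi$ remove the sum. By (5.1),
$$\|T^{1/2}\varphi_h\|=h^{1/2}\sup_{\|u\|\le1}\Big|\int\psi_hR^*u\Big|\lesssim h^{\alpha+r}.$$
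Lemma 6 therefore applies. If $\beta_0=T^{1/2}g$, then
$$h^{-1/2}\langle g,\varphi_h\rangle=\int G_\kappa\psi_h .\tag{5.9}$$

We claim that
$$\tau_{\beta_0}(\mu)=o(\mu^{1+p})\quad\Longrightarrow\quad\kappa\in\mathcal Z .\tag{5.10}$$
Indeed, the hypothesis gives
$$\sum_{\mu_i\le\mu}\frac{\langle\beta_0,\phi_i\rangle^2}{\mu_i}\le\sum_{j\ge0}\frac{\tau_{\beta_0}(2^{-j}\mu)}{2^{-j-1}\mu}=o(\mu^p).$$
So $\beta_0=T^{1/2}g\in L_KW^r$ with $\tau_g(\mu)=o(\mu^p)$. Lemma 6(a) and (5.9) give $\kappa\in\mathcal Z$.

For part 1, suppose that $\mathcal E_N^*=o(N^{-1/2})$, and apply Lemma 5 at $\mu=N^{-1/(2+2p)}$. At this value,
$$\mu^{-1-p}/N=\mu^{1+p}=N^{-1/2},\qquad 1/(N\mu)=o(N^{-1/2}).$$
Hence $\tau_{\beta_0}(\mu)=o(\mu^{1+p})$ along this sequence. The same holds as $\mu\to0$, because $\tau_{\beta_0}$ is monotone and consecutive terms of the sequence have ratio tending to one. By (5.10), $\kappa\in\mathcal Z$.

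For part 2, $\beta_0=T^\theta w$ gives $\tau_{\beta_0}(\mu)\le\mu^{2\theta}\tau_w(\mu)=o(\mu^{1+p})$. Again (5.10) applies.

For part 3, Lemmas 4 and 3, with $\theta=(1+p)/2$, give $\mathcal E_N^*\lesssim N^{-1/2}$. For $\kappa\notin\mathcal Z$, the quantity (5.9) has a nonzero limit by Lemma 7. Lemmas 4 and 6(b) then give $\tau_g(\mu)\asymp\mu^p$. For a small fixed $\varepsilon$,
$$\tau_{\beta_0}(\mu)\ge\varepsilon\mu\big(\tau_g(\mu)-\tau_g(\varepsilon\mu)\big)\gtrsim\mu^{1+p}.$$
Lemma 5 at $\mu=N^{-1/(2+2p)}$ gives the matching lower bound. $\square$

*Proof of Theorem 2.* For either inner product, $\langle\beta_0,u\rangle=\sum_{k\le\alpha}\int a_kD^ku$, with smooth $a_k$ and $a_\alpha=D^\alpha\beta_0$. Take cutoffs $c_h\in C_c^\infty(0,1)$, equal to one on $[h,1-h]$, with $|D^jc_h|\lesssim h^{-j}$. Then $f_h=\sum_k(-D)^k(c_ha_k)$ satisfies
$$\|\beta_0-L_Kf_h\|\lesssim h^{1/2},\qquad\|f_h\|_r\lesssim h^{1/2-\alpha-r}.$$
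By Section 5.1, $L_Kf_h=T^{1/2}g_h$ with $\|g_h\|\lesssim\|f_h\|_r$. Taking $h=\mu^p$ gives $\tau_{\beta_0}(\mu)\lesssim\mu^p$. Lemma 3 with $\theta=p/2$ yields the upper bound.

Next choose a smooth $\phi$ on $[0,\infty)$, supported in $[0,1]$, with $D^{\alpha-1}\phi(0)=-1$ and $\int t^j\phi=0$ for $0\le j<\lceil r\rceil$. Put $\varphi_h=h^{\alpha-1/2}\phi(\cdot/h)$. Then $\|\varphi_h\|\lesssim1$ and $h^{-1/2}\langle\beta_0,\varphi_h\rangle\to D^\alpha\beta_0(0)\ne0$. Moreover,
$$\|T^{1/2}\varphi_h\|^2\lesssim h^{2\alpha+2r}\int|\omega|^{-2r}|\hat\phi(\omega)|^2d\omega ,$$
and the moment conditions make the integral finite. Lemma 6(b) gives $\tau_{\beta_0}(\mu)\asymp\mu^p$. Lemma 5 at $\mu=N^{-1/(1+2p)}$ gives the lower bound, since $p/(1+2p)=1/(2\alpha+2r+2)$. $\square$

*Proof of Theorem 3.* Let $J=\lceil N^{1/(2s+2r+1)}\rceil$. The space $\mathcal B_{2J}$ contains $\mathcal H$-orthonormal functions $f_1,\dots,f_J$ that are orthogonal to $\phi_1,\dots,\phi_J$. Consider the slopes
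$$\varepsilon J^{\alpha-s-1/2}\sum_{j=1}^J\iota_jf_j,\qquad\iota\in\{-1,1\}^J .$$
By (5.3), they lie in the unit ball of $W^s$ when $\varepsilon$ is a small constant. Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most
$$2N\varepsilon^2J^{2\alpha-2s-1}\mu_{J+1}/\sigma^2\lesssim1 .$$
Assouad's lemma [18, Theorem 2.12] bounds the maximal risk below by a multiple of $J^{-2(s-\alpha)}$. $\square$

## Appendix A. Laplace Transforms

**Lemma 8.** *Let $\ell=\lceil r\rceil+1$. There are functions $a$ and $b$, with $b$ and $y^{r+1}a(y)$ entire, such that for $\operatorname{Re}z>0$,*
$$\frac1{A(z)}=\int_0^\infty y^{r-1}b(y)e^{-zy}dy,\qquad A^{(\ell)}(z)=\int_0^\infty(-y)^\ell a(y)e^{-zy}dy .$$
*For every $\kappa>0$, $a(y)e^{-\kappa y}\in L^2(1,\infty)$. The function $a$ vanishes identically if and only if $A$ is a polynomial. If $E\in H^r(\mathbb R)$ vanishes near $x$, then*
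$$A(\kappa-D)E(x)=\int_0^\infty a(y)e^{-\kappa y}E(x+y)\,dy .$$

*Proof.* On each half-plane $\operatorname{Re}z\ge\varepsilon>0$, both $1/A$ and $A^{(\ell)}$ are $O((1+|z|)^{-1})$. By the Paley–Wiener theorem, they are Laplace transforms of functions that lie in $L^2(0,\infty)$ after multiplication by any $e^{-\varepsilon y}$.

For large $\operatorname{Re}z$, we have $A(z)^{\pm1}=z^{\pm r}\sum_{j\ge0}c_j^\pm z^{-j}$, with coefficients of at most geometric growth. Termwise inversion gives
$$b(y)=\sum_{j\ge0}\frac{c_j^-y^j}{\Gamma(r+j)},\qquad a(y)=\sum_{j\ge0}\frac{c_j^+y^{j-r-1}}{\Gamma(j-r)} .$$
Also $a\equiv0$ if and only if $A^{(\ell)}\equiv0$, that is, if and only if $A$ is a polynomial.

Finally, write $A(\kappa-D)E(x)$ as a distribution in $y$ applied to $E(x+y)$. Differentiating the symbol $\ell$ times shows that $y^\ell$ times this distribution is $y^\ell a(y)e^{-\kappa y}\mathbf 1_{y>0}$. This identifies the distribution away from $y=0$. $\square$

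The next lemma is classical, and its proof uses Phragmén's discontinuous factor.

**Lemma 9.** *Let $w\in L^1(0,2)$ and $\tilde w(\kappa)=\int_0^2w(y)e^{-\kappa y}dy$. If $\tilde w(\kappa)=O(e^{-\kappa})$ for $\kappa\ge1$, then $w=0$ almost everywhere on $(0,1)$.*

*Proof.* For $0<x<1$,
$$\int_0^2\big(1-\exp(-e^{\kappa(x-y)})\big)w(y)\,dy=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}e^{j\kappa x}\,\tilde w(j\kappa).$$
As $\kappa\to\infty$, the left side tends to $\int_0^xw$. The right side is $O(\exp(e^{-\kappa(1-x)})-1)$, which tends to zero. $\square$

## Appendix B. Some Standard Facts

**(B1)** The families $W^s$, $\tilde W^s$ and $T^s\mathcal H$, $s\ge0$, are interpolation scales of Hilbert spaces [4]. For $s>0$, the embedding $W^s\to L^2$ has singular values of order $j^{-s}$.

**(B2)** For independent, identically distributed, centered Hilbert space valued variables $V_i$ and $k\ge2$,
$$\Big\|n^{-1}\sum_{i=1}^nV_i\Big\|_{L^k}\le C_kn^{-1/2}\|V_1\|_{L^k}.$$
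For a centered Gaussian vector $V$ in a Hilbert space, $\|V\|_{L^k}\le C_k\|V\|_{L^2}$.

**(B3)** The least singular value of an $n\times d$ standard Gaussian matrix, $d\le n$, is at least $\sqrt n-\sqrt d-x$ with probability at least $1-e^{-x^2/2}$. For independent standard Gaussian vectors $\mathbf g_k\in\mathbb R^n$ and $d>n+1$,
$$\mathbb E\Big(\sum_{k=1}^d\mathbf g_k\mathbf g_k^\top\Big)^{-1}=\frac{I}{d-n-1}.$$

**(B4)** If $S,S'$ are compact and self-adjoint, and $f$ is $L$-Lipschitz on an interval containing their spectra, then $\|f(S)-f(S')\|_{HS}\le L\|S-S'\|_{HS}$.
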